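# MULTIPLIER RULES FOR OBJECTIVES THAT ARE NEITHER FRÉCHET DIFFERENTIABLE NOR LIPSCHITZ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye proved multiplier rules for problems with Lipschitz constraints, a closed abstract constraint set and an objective that is Fréchet differentiable at the solution. We determine how far the assumption on the objective can be relaxed. Let the objective have a prescribed concave modulus of continuity and be differentiable with respect to a vector bornology containing the compact sets. In a Banach space that is reflexive or has a separable dual, the limiting Fritz John condition, and the Karush-Kuhn-Tucker (KKT) condition under metric regularity, hold for all such objectives if and only if the differentiability is Fréchet or the modulus is Lipschitz. In the same spaces, a Hadamard differentiable objective satisfies the KKT condition under metric regularity once the multiplier cone is replaced by its $\alpha$-fold weak\* sequential closure, for some countable ordinal $\alpha$. Our main result is that $\alpha$ cannot be bounded. In every infinite dimensional Banach space, for every countable $\alpha$ and every $\epsilon\in(0,1)$, there is a problem with a compact feasible set whose negative Hadamard derivative has norm one and lies at distance at least $1-\epsilon$ from the $\alpha$-fold closure of the limiting normal cone.

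**AMS subject classifications.** 49K27, 49J52, 90C48, 46B10

**Key words.** multiplier rules, Hadamard differentiability, limiting normal cone, metric regularity, weak\* derived sets

## 1. Introduction

Multiplier rules without continuous differentiability come from two traditions. One assumes a Fréchet derivative at the solution, as in Halkin [8]. The other assumes Lipschitz continuity near the solution, as in Clarke [6] and Ioffe [10]. Ye [15] combined them by allowing some functions of each kind in one problem. Her results for a differentiable objective and Lipschitz constraints concern the problem

$$\begin{array}{lll}(\mathrm P)&\min& f(x)\\ &\text{s.t.}&\phi_k(x)\le0\quad k=1,\dots,K,\\ &&\psi_l(x)=0\quad l=1,\dots,L,\\ &&x\in\Omega\end{array}$$

in a real Banach space $X$, where $K$ and $L$ may be zero. We write $C$ for the feasible set and $\bar x$ for a local solution. Inactive inequalities play no role, so our standing assumption is the following.

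(A) $\Omega$ is closed, all $\phi_k,\psi_l$ are Lipschitz near $\bar x$, and $\phi_k(\bar x)=0$ for all $k$.

As in [15], $\hat\partial$ and $\hat N$ denote the limiting subdifferential and normal cone, and $\partial$ and $N$ those of Clarke. Put

$$M(\gamma,\eta):=\sum_k\gamma_k\hat\partial\phi_k(\bar x)+\hat\partial\langle\eta,\psi\rangle(\bar x)+\hat N(\bar x,\Omega),\qquad M:=\bigcup_{\gamma\ge0,\ \eta}M(\gamma,\eta).$$

We call $M$ the *multiplier cone* and consider three conditions.

(FJ) $0\in\lambda\nabla f(\bar x)+M(\gamma,\eta)$ for some $\lambda\ge0$, $\gamma\ge0$, $\eta$, not all zero.

(KKT) $-\nabla f(\bar x)\in M$.

(CKKT) $-\nabla f(\bar x)\in\sum_k\gamma_k\partial\phi_k(\bar x)+\sum_l\eta_l\partial\psi_l(\bar x)+N(\bar x,\Omega)$ for some $\gamma\ge0$ and $\eta$.

If $X$ is an Asplund space and $f$ is Fréchet differentiable at $\bar x$, then (FJ) holds, and the other two conditions hold when $C$ is metrically regular [15, Theorems 1.2 and 5.2]. If $f$ is Lipschitz and $X$ is reflexive or has a separable dual, a Gâteaux derivative is enough. This follows from results of Borwein and Fitzpatrick [4] and of Mordukhovich and Shao [12].

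It is natural to look for one hypothesis that covers both cases. Hadamard differentiability is the obvious candidate. It holds in both cases, and it makes $\nabla f(\bar x)$ nonnegative on the contingent cone to $C$. We show that it is insufficient, and that neither a stronger bornological derivative short of Fréchet's nor a modulus of continuity short of Lipschitz helps. The terms used below are defined in §2.

**THEOREM 1.1.** [Fréchet or Lipschitz] *Let $\mathcal B$ be a bornology on a Banach space $X$ and $\omega$ a modulus, in the sense of Definition 2.1. Consider all problems* (P) *whose objective is $\mathcal B$-differentiable at $\bar x$ and $\omega$-continuous near $\bar x$, and the following statements.*

(a) (FJ) *holds for all these problems.*

(b) (KKT) *holds for all those with $C$ metrically regular at $\bar x$.*

(c) (CKKT) *holds for all those with $C$ metrically regular at $\bar x$.*

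(d) *Either $\mathcal B$-differentiability coincides with Fréchet differentiability on $X$, or $\omega(s)=O(s)$ as $s\downarrow0$.*

*Each of* (a), (b), (c) *implies* (d). *If $X$ is reflexive or has a separable dual, all four are equivalent.*

A rule for Hadamard differentiable objectives must therefore enlarge $M$. For a subset $A$ of a dual space, let $A^{(0)}=A$, let $A^{(\alpha+1)}$ be the set of weak\* limits of sequences in $A^{(\alpha)}$, and take unions at limit ordinals. These *derived sets* go back to Banach [2]; see [14] for a survey. The first one already contains the norm closure of $A$.

**THEOREM 1.2.** [A Rule for Hadamard Differentiable Objectives] *Let $X$ be an Asplund space, $f$ Hadamard differentiable at $\bar x$, and $C$ metrically regular at $\bar x$. Then $-\nabla f(\bar x)$ lies in the closure of $M$ for the topology of uniform convergence on compact sets. If $X$ is reflexive or has a separable dual, then*
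$$-\nabla f(\bar x)\in M^{(\alpha)}\quad\text{for some countable ordinal }\alpha.$$

Our main result is the matching lower bound. It uses only $K=L=0$, in which case $M=\hat N(\bar x,\Omega)$ and metric regularity is automatic.

**THEOREM 1.3.** [No Fixed Countable Number of Closures Suffices] *Let $X$ be an infinite dimensional Banach space, $\alpha$ a countable ordinal, $\epsilon\in(0,1)$, and $\omega$ a modulus with $\omega(s)/s\to\infty$ as $s\downarrow0$. There are a compact set $\Omega\ni0$ and a function $f$, Hadamard differentiable at $0$ and $\omega$-continuous near $0$, such that $0$ minimizes $f$ over $\Omega$ and*
$$\|\nabla f(0)\|=1,\qquad \operatorname{dist}\big(-\nabla f(0),\ \hat N(0,\Omega)^{(\alpha)}\big)\ge1-\epsilon.$$
*If $X$ is not reflexive, $f$ can be taken weak Hadamard differentiable at $0$.*

Thus even in $\ell_2$, and after $\alpha$ closures, no normal vector approximates $-\nabla f(0)$ appreciably better than the zero vector does.

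*Remark 1.* The closest earlier example known to us is a set whose limiting normal cone is not norm closed, given by Borwein, Fitzpatrick and Girgensohn [5]. We also use its mechanism, namely that large multiples of weakly null vectors obstruct sequential limits. Nonclosedness alone, however, does not produce a problem without multipliers. If $\Omega$ is a cone with vertex $\bar x$ and $K=L=0$, every Gâteaux differentiable objective satisfies (KKT).

Weak\* closures of limiting constructions are familiar from Ioffe's approximate subdifferentials [9], [12, §9]. Our proof of Theorem 1.2 is a penalization in the spirit of that theory and of [7]. To our knowledge, the necessity part of Theorem 1.1 and all of Theorem 1.3 are new.

Section 2 collects definitions and shows how to build an objective from a set. Theorems 1.1 and 1.2 are proved in §3 and §4. In §4 we also show that, for a large class of convex multiplier cones, every point of the closure can be needed. Section 5 contains the construction for Theorem 1.3.

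## 2. Preliminaries

We write $d_\Omega$ for the distance function of $\Omega$, and $g^0(x;v)$ for the Clarke directional derivative. A functional $x^*$ is a *Fréchet $\delta$-normal* to $\Omega$ at $y\in\Omega$ if
$$\limsup_{y'\to y,\ y'\in\Omega}\frac{\langle x^*,y'-y\rangle}{\|y'-y\|}\le\delta.$$
The cone $\hat N(\bar x,\Omega)$ consists of the weak\* limits of sequences of Fréchet $\delta_k$-normals at points $y_k\to\bar x$, with $\delta_k\downarrow0$. The limiting subdifferential is defined from the normal cone to the epigraph.

**DEFINITION 2.1.** A *bornology* is a family $\mathcal B$ of bounded subsets of $X$ that contains all compact sets and is closed under subsets, sums $A+B$, and the operations $A\mapsto[-r,r]A$. A function $f$ is *$\mathcal B$-differentiable* at $x$, with derivative $\nabla f(x)\in X^*$, if
$$t^{-1}\big(f(x+tv)-f(x)\big)\to\langle\nabla f(x),v\rangle\quad(t\downarrow0)$$
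uniformly for $v$ in each member of $\mathcal B$.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. A function $f$ is *$\omega$-continuous near $x$* if, for some $c$, $|f(y)-f(z)|\le c\,\omega(\|y-z\|)$ for all $y,z$ near $x$.

The relatively compact, the relatively weakly compact and the bounded sets give Hadamard, weak Hadamard and Fréchet differentiability. The first notion coincides with the third exactly in finite dimensions, and the second does so exactly in reflexive spaces; see [3].

**DEFINITION 2.2.** Following [15], we call $C$ *metrically regular* at $\bar x$ if, for $x\in\Omega$ near $\bar x$, $d_C(x)$ is at most a constant multiple of $\sum_k\phi_k^+(x)+\sum_l|\psi_l(x)|$.

Under (A), this gives a constant $\mu$ such that, for all $x$ near $\bar x$,
$$d_C(x)\le\mu\rho(x),\qquad \rho:=\sum_k\phi_k^++\sum_l|\psi_l|+d_\Omega. \tag{1}$$
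To see this, apply the definition at a point of $\Omega$ within $2d_\Omega(x)$ of $x$.

We use the following known facts.

**PROPOSITION 2.3.** *Let $g$ be Lipschitz near $x$.*

(i) [11, Theorem 1.97 and §3.2.3] *In any Banach space, $\hat\partial g(x)\subset\partial g(x)$. For closed $\Omega\ni x$, $\hat N(x,\Omega)=\mathbb R_+\hat\partial d_\Omega(x)\subset N(x,\Omega)$.*

(ii) [11, 12] *Let $X$ be Asplund. Bounded sequences in $X^*$ have weak\* convergent subsequences, and $\hat\partial g(x)$ is the set of weak\* limits of sequences of Fréchet subgradients at points $x_k\to x$. If $\theta$ is lower semicontinuous and finite at $x$, then $\hat\partial(g+\theta)(x)\subset\hat\partial g(x)+\hat\partial\theta(x)$. If $F:X\to\mathbb R^m$ and $\Phi:\mathbb R^m\to\mathbb R$ are locally Lipschitz, then $\hat\partial(\Phi\circ F)(x)\subset\bigcup_{y\in\hat\partial\Phi(F(x))}\hat\partial\langle y,F\rangle(x)$.*

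(iii) [4], [12, Theorem 9.2] *If $X$ is reflexive or has a separable dual, then $\hat\partial g(x)$ is weak\* closed.*

(iv) [13, Corollary 6.2], [15, Remark 2] *If $X$ is Asplund and $0\notin M(\gamma,\eta)$ for all $(\gamma,\eta)\ne0$ with $\gamma\ge0$, then $C$ is metrically regular at $\bar x$.*

In an Asplund space, (i) and (ii) give
$$\mathbb R_+\hat\partial\rho(\bar x)\subset M. \tag{2}$$

From now on $\bar x=0$. We call $a\in X^*$ a *$\mathcal B$-normal* to a closed set $\Omega\ni0$ if
$$\limsup_k\langle a,y_k/t_k\rangle\le0\quad\text{whenever }y_k\in\Omega,\ t_k\downarrow0,\ \{y_k/t_k:k\ge1\}\in\mathcal B.$$
If $f$ is $\mathcal B$-differentiable at $0$ and has a local minimum over $\Omega$ there, then $-\nabla f(0)$ is clearly a $\mathcal B$-normal. The converse holds with any modulus that is not Lipschitz.

**LEMMA 2.4.** *Let $a$ be a $\mathcal B$-normal to $\Omega$, and let $\omega$ be a modulus with $\omega(s)/s\to\infty$ as $s\downarrow0$. Then*
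$$f(x):=\max\{-\langle a,x\rangle,\ -\omega(d_\Omega(x))\}$$
*is $\omega$-continuous near $0$ and $\mathcal B$-differentiable at $0$ with $\nabla f(0)=-a$, and $0$ minimizes $f$ over $\Omega$.*

*Proof.* On $\Omega$ we have $f\ge0=f(0)$. By concavity, $\omega$ is subadditive and $s\le\omega(s)/\omega(1)$ for $s\le1$. This gives the $\omega$-continuity.

The remainder $f(x)+\langle a,x\rangle$ equals $(\langle a,x\rangle-\omega(d_\Omega(x)))^+$. If the differentiability claim fails, there are $\delta>0$, $t_k\downarrow0$ and $\{v_k\}\in\mathcal B$ with
$$t_k\langle a,v_k\rangle-\omega(d_\Omega(t_kv_k))\ge\delta t_k.$$
Then $\langle a,v_k\rangle\ge\delta$ and $\omega(d_\Omega(t_kv_k))=O(t_k)$, so $d_\Omega(t_kv_k)=o(t_k)$. Choose $y_k\in\Omega$ with $y_k/t_k-v_k\to0$. A null sequence is relatively compact, so $\{y_k/t_k\}\in\mathcal B$. This contradicts the assumption on $a$. □

## 3. Proof of Theorem 1.1

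The first lemma serves for sufficiency and the second for necessity.

**LEMMA 3.1.** *Let $X$ be Asplund, $a\in X^*$ and $\kappa,\delta>0$, and let $S\subset X$ be nonempty, compact, convex and symmetric. Suppose that for all small $t>0$,*
$$\langle a,x\rangle\le\kappa\rho(x)+\delta t\qquad\forall x\in tS. \tag{3}$$
*Then there is $\xi\in\kappa\hat\partial\rho(0)$ with $|\langle\xi-a,v\rangle|\le3\delta$ for all $v\in S$.*

*Proof.* Put $g=\kappa\rho-a$, and let $p_S$ be the Minkowski functional of $S$. Let $\theta=2\delta p_S$ on $tS$ and $\theta=+\infty$ elsewhere. This function is convex and lower semicontinuous, and $g+\theta$ attains its minimum at some $x_t\in tS$. The minimum is at most $g(0)=0$, so (3) gives $p_S(x_t)\le t/2$.

For $v\in S$ we therefore have $x_t+tv/2\in tS$ and $\theta(x_t+tv/2)-\theta(x_t)\le\delta t$. Hence every subgradient of $\theta$ at $x_t$ is bounded by $2\delta$ in absolute value on $S$. By the sum rule, so is some element of $\hat\partial g(x_t)$.

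Weak\* convergent sequences converge uniformly on $S$. Thus $g$ has a Fréchet subgradient, at a point within $t$ of $x_t$, that is bounded by $3\delta$ in absolute value on $S$. These subgradients are bounded in norm. A weak\* limit along a sequence $t\downarrow0$ belongs to $\hat\partial g(0)=\kappa\hat\partial\rho(0)-a$ and satisfies the same bound on $S$. □

**LEMMA 3.2.** *Let $E_1\subset E_2\subset\cdots$ be finite dimensional subspaces of $X$, not necessarily distinct. Let $u_n$ be unit vectors with $\operatorname{dist}(u_n,E_n)\ge c>0$, and let $\sigma:X\to[0,\infty)$ be continuous and sublinear. Put*
$$\Omega_n=\{w+zu_n:w\in E_n,\ z\ge\sigma(w)+1/n\},\qquad \Omega=\operatorname{cl}\bigcup_n\Omega_n.$$
*Then $0\in\Omega$, and there is $\kappa>0$ such that*
$$\frac{\sigma(v)}\kappa\le\liminf_{t\downarrow0}\frac{d_\Omega(tv)}t\le d_\Omega^0(0;v)\le\sigma(v)\qquad\forall v\in\bigcup_nE_n. \tag{4}$$

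*Proof.* Since $u_n/n\in\Omega_n$, we have $0\in\Omega$. Fix $v\in E_m$. Points of $\Omega_n$ have norm at least $c/n$, so $d_\Omega=\inf_{n\ge m}d_{\Omega_n}$ near $0$.

For $n\ge m$ and $t>0$, sublinearity gives $\Omega_n+t(v+\sigma(v)u_n)\subset\Omega_n$. Hence $d_{\Omega_n}(x+tv)\le d_{\Omega_n}(x)+t\sigma(v)$, which proves the last inequality in (4).

Next let $w+zu_n\in\Omega_n$ with $n\ge m$, and put $r=\|tv-w-zu_n\|$. Then $z\le r/c$ and $\|tv-w\|\le r+r/c$. If $\ell$ is a Lipschitz constant of $\sigma$, it follows that
$$t\sigma(v)\le z+\ell\|tv-w\|\le\big(1/c+\ell+\ell/c\big)r.$$
This proves the first inequality. The middle one is immediate. □

*Necessity of* (d). Suppose that (d) fails. By concavity, $\omega(s)/s\to\infty$. Some function is $\mathcal B$-differentiable but not Fréchet differentiable at $0$. Its remainder, divided by $t_n$, stays away from zero at points $t_nu_n$ with $t_n\downarrow0$ and $\|u_n\|=1$. Therefore
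$$\text{each member of }\mathcal B\text{ contains }u_n\text{ for only finitely many }n. \tag{5}$$
In particular, $(u_n)$ has no convergent subsequence and $X$ is infinite dimensional.

Choose $e,e'\in X$ with biorthogonal functionals $a,b\in X^*$, and put $E=\operatorname{span}\{e,e'\}$. After discarding finitely many terms we have $\inf_n\operatorname{dist}(u_n,E)>0$. Let $\Omega$ be the set of Lemma 3.2 with $E_n=E$ and
$$\sigma(x)=\sqrt{\langle a,x\rangle^2+\langle b,x\rangle^2}-\langle b,x\rangle.$$
If $a=\gamma\xi$ with $\gamma\ge0$ and $\xi\in\partial d_\Omega(0)$, then (4) with $v=e+se'$ gives $1\le\gamma(\sqrt{1+s^2}-s)$ for all $s$. This is impossible. With Proposition 2.3(i), we obtain
$$a\notin\mathbb R_+\partial d_\Omega(0)\supset\hat N(0,\Omega). \tag{6}$$

Nevertheless $a$ is a $\mathcal B$-normal. Let $y_k\in\Omega$, $t_k\downarrow0$ and $\{y_k/t_k\}\in\mathcal B$. After moving $y_k$ by $o(t_k)$, we may write
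$$y_k/t_k=w_k+z_ku_{n_k},\qquad w_k\in E,\quad z_k\ge\sigma(w_k)+\frac1{n_kt_k}.$$
The sequences $(z_k)$ and $(w_k)$ are bounded, so $n_k\to\infty$. If $z_k$ stayed away from zero along a subsequence, the corresponding vectors $u_{n_k}=(y_k/t_k-w_k)/z_k$ would form a member of $\mathcal B$, contrary to (5). Hence $z_k\to0$ and $\sigma(w_k)\to0$. Every cluster point of $(w_k)$ thus lies in $\ker a$, and $\langle a,y_k/t_k\rangle\to0$.

Take $f$ from Lemma 2.4. By (6), the problem of minimizing $f$ over $\Omega$ violates (FJ) and (KKT). The problem of minimizing $f$ over $X$ subject to $d_\Omega(x)\le0$ violates (CKKT). Both problems have metrically regular constraints. So (a), (b) and (c) all fail.

*Sufficiency of* (d). Let $X$ be reflexive or have a separable dual. Assume (d) and (1), and put $a=-\nabla f(0)$. For $x$ near $0$, choose $y\in C$ with $\|x-y\|\le2d_C(x)$.

If $f$ is Fréchet differentiable at $0$, then $\langle a,y\rangle\le o(\|x\|)$, so
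$$\langle a,x\rangle\le2\mu\|a\|\rho(x)+o(\|x\|).$$
Otherwise $f$ is Lipschitz near $0$, with constant $\ell$ say, and Hadamard differentiable at $0$. In this case
$$f(0)-f(x)\le f(y)-f(x)\le2\mu\ell\rho(x).$$

In both cases (3) holds for all $S$ and $\delta$ with a single constant $\kappa$. By Lemma 3.1, $a$ lies in the weak\* closure of $\kappa\hat\partial\rho(0)$. Proposition 2.3(iii) and (2) now give (b). Statement (c) follows from (b), Proposition 2.3(i) and Clarke's sum rule. Statement (a) follows from (b) and Proposition 2.3(iv). □

*Remark 2.* The Michel-Penot subdifferential is contained in Clarke's. The problem with the constraint $d_\Omega(x)\le0$ therefore shows that (d) is also necessary for an extension of [15, Theorem 4.10].

## 4. Closures of the Multiplier Cone

*Proof of Theorem 1.2.* Put $a=-\nabla f(0)$, which is a Hadamard normal to $C$. Fix $S$ and $\delta$ as in Lemma 3.1. We claim that (3) holds for some $\kappa$, which may now depend on $S$ and $\delta$. Otherwise there are $v_k\in S$ and $t_k\downarrow0$ with
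$$\langle a,v_k\rangle>k\rho(t_kv_k)/t_k+\delta.$$
By (1), $d_C(t_kv_k)=o(t_k)$. So there are $y_k\in C$ with $y_k/t_k-v_k\to0$, and this contradicts the normality of $a$.

Every compact set lies in a compact, convex, symmetric one. Lemma 3.1 and (2) therefore prove the first assertion.

The set $M'=\bigcup_{\alpha<\omega_1}M^{(\alpha)}$ is weak\* sequentially closed. If $X$ is separable or reflexive, $M'$ meets every closed ball in a weak\* closed set, by metrizability or by the Eberlein-Šmulian theorem respectively. By the Banach-Dieudonné theorem, $M'$ is then closed for the topology of uniform convergence on compact sets. Hence $a\in M'$. □

For convex cones, the closure in Theorem 1.2 is the weak\* closure. The next result shows that all of it can be needed.

**PROPOSITION 4.1.** *Let $X$ be separable and infinite dimensional, and let $D\subset X^*$ be weak\* compact and convex with $0\in D$. There is a closed set $\Omega\ni0$ such that $\mathbb R_+\partial d_\Omega(0)=\mathbb R_+D$ and*
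$$\{-\nabla f(0):f\text{ is Hadamard differentiable at }0\text{ and }0\text{ minimizes }f\text{ over }\Omega\}=\operatorname{cl}^*(\mathbb R_+D).$$

*Proof.* Apply Lemma 3.2 with $\bigcup_nE_n$ dense, $\operatorname{dist}(u_n,E_n)=1$, and $\sigma$ the support function of $D$. By continuity, (4) holds on all of $X$. Hence $D/\kappa\subset\partial d_\Omega(0)\subset D$, and the contingent cone to $\Omega$ at $0$ is $\{\sigma=0\}$.

The Hadamard normals form the polar of this cone, which is $\operatorname{cl}^*(\mathbb R_+D)$ by the bipolar theorem. Lemma 2.4 and the observation preceding it complete the proof. □

In a reflexive space the weak closure of a convex set is its norm closure. So Theorem 1.3 requires a nonconvex normal cone there, and a different construction.

## 5. Proof of Theorem 1.3

The set $\Omega$ needs many feasible directions at each point near the origin, to restrict its normals. Yet no way of following these directions may produce a tangent vector at the origin. The difficulty is that an average of many different basis vectors can have small norm, as it does in $\ell_2$. We first specify the restrictions on the normals, and then build sets that enforce them.

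For each countable $\alpha>0$, fix a nondecreasing sequence of ordinals $\alpha[j]<\alpha$, $j\ge1$, with $\sup_j(\alpha[j]+1)=\alpha$. Define subsets of $\mathbb R\times\ell_\infty=(\mathbb R\times\ell_1)^*$ by
$$Q_0=\bigcup_{j\ge1}\{(p,q):p\le q_j\},\qquad Q_\alpha=\bigcup_{j\ge1}\{(p,q):p\le q_j,\ (jp,q)\in Q_{\alpha[j]}\}.$$
This recursion follows the pattern of von Neumann's set $\{e_i+ie_j\}\subset\ell_2$ and of the classical examples of long chains of derived sets [2, 14].

**LEMMA 5.1.** *Every $(p,q)\in Q_\alpha^{(\alpha)}$ satisfies $p\le\|q\|_\infty$.*

*Proof.* We use induction on $\alpha$, the case $\alpha=0$ being clear. For $\alpha>0$ we prove by induction on $\beta\le\alpha$ that
$$(p,q)\in Q_\alpha^{(\beta)},\ p>0\quad\Longrightarrow\quad p\le q_j\text{ and }(jp,q)\in Q_{\alpha[j]}^{(\beta)}\text{ for some }j. \tag{7}$$
The case $\beta=0$ and the limit steps are immediate.

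Assume (7) for some $\beta<\alpha$. Let $(p_k,q^k)\in Q_\alpha^{(\beta)}$ converge weak\* to $(p,q)$ with $p>0$. For large $k$, (7) provides an index $j_k$. For all large $j$ we have $\alpha[j]\ge\beta$. So whenever $j_k$ is large, the outer induction hypothesis gives $j_kp_k\le\|q^k\|_\infty$.

Since $(q^k)$ is bounded and $p_k\to p>0$, the sequence $(j_k)$ is bounded. Passing to a subsequence on which it is constant proves (7) for $\beta+1$. Finally, (7) with $\beta=\alpha$ implies the lemma. □

Let $\ell_1^+$ be the nonnegative cone of $\ell_1$, and let $\mathbf 1_j$ be its $j$th unit vector. We refer to the first coordinate of $(s,h)\in\mathbb R\times\ell_1$ as *time*.

**LEMMA 5.2.** *For every countable $\alpha$ there are compact sets $A_\alpha^n\subset[0,1]\times\ell_1^+$, $n\ge1$, with the following properties.*

(i) *$(0,0)\in A_\alpha^n$, and $\|h\|_1\le s$ for all $(s,h)\in A_\alpha^n$.*

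(ii) *If $(s,h)\in A_\alpha^n$, $s<1$ and $(p,q)\notin Q_\alpha$, then there is $v\in\ell_1^+$ with $\|v\|_1\le1$ and $\langle q,v\rangle<p$ such that $(s,h)+t(1,v)\in A_\alpha^n$ for all small $t>0$.*

(iii) *For each nonnegative sequence $\nu\in c_0$, only finitely many of the sets $A_\alpha^n$ contain a point $(1,h)$ with $h\le\nu$ coordinatewise.*

*Proof.* The sets $A_0^n=\{(s,s\mathbf 1_n):0\le s\le1\}$ have all three properties, with $v=\mathbf 1_n$ in (ii).

Let $\alpha>0$, assume the lemma for smaller ordinals, and fix $n$. A *stage of index $j$* consists of a number $\tau\ge0$ and a point $(r,g)\in A^n_{\alpha[j]}$. Its *increment* is
$$\tau(1,\mathbf 1_j)+(r/j,\ g/j^2),$$
and the stage is *complete* if $r=1$.

Consider a finite sequence of stages with indices $j_1,\dots,j_m$. Let $s_i$ be the total time of the first $i$ increments, with $s_0=0$. The sequence is a *run* if $s_m\le1$, all stages except possibly the last are complete, and
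$$j_1=n,\qquad \frac1{j_i+1}\le s_{i-1}\le\frac1{j_i}\quad(i=2,\dots,m). \tag{8}$$
Thus the index of a new stage is dictated by the time already used. Let $A_\alpha^n$ be the set of total increments of runs.

A complete first stage takes time at least $1/n$, so (8) gives $j_i\le n$ for all $i$. Every complete stage then takes time at least $1/n$, whence $m\le n+1$. For each of the finitely many possible lists of indices, the admissible parameters form a compact set. Hence $A_\alpha^n$ is compact.

*Property* (i). The run with one zero stage gives $(0,0)$. The inequality follows by summing $\tau+\|g\|_1/j^2\le\tau+r/j$ over the stages.

*Property* (ii). Take a run with total increment $(s,h)$, $s<1$. If its last stage is complete, then $s>0$, and we append a zero stage whose index satisfies (8). So we may assume that the last stage, with index $j$ and data $\tau,(r,g)$, has $r<1$.

Since $(p,q)\notin Q_\alpha$, either $q_j<p$ or $(jp,q)\notin Q_{\alpha[j]}$. In the first case, increase $\tau$ by $t$ and take $v=\mathbf 1_j$. In the second case, the induction hypothesis gives a direction $v'$ at $(r,g)$ with $\langle q,v'\rangle<jp$. Replace $(r,g)$ by $(r,g)+jt(1,v')$ and take $v=v'/j$. In both cases we still have a run for small $t$, and its total increment has changed by $t(1,v)$.

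*Property* (iii). Put $\theta_j=\nu_j+2/j$, so that $\theta_j\to0$. Choose $J_1$ and $J_2$, depending only on $\nu$, with
$$\theta_j<1\quad(j>J_1),\qquad \theta_j<\frac1{J_1+1}\quad(j>J_2).$$
Suppose that $n>J_1$ and that some run has total increment $(1,h)$ with $h\le\nu$.

A stage of index $j$ starts at time at most $1/j$. It has $\tau\le\nu_j$, because all increments are nonnegative. It therefore ends at time at most $\theta_j$.

The last stage ends at time $1$, so $j_m\le J_1<n$ and $m\ge2$. By (8), the preceding stage ends at time at least $1/(J_1+1)$, so its index $j$ is at most $J_2$. That stage is complete. Hence $A^n_{\alpha[j]}$ contains a point $(1,g)$ with $g\le j^2\nu$, for some $j\le J_2$. By the induction hypothesis, each of these finitely many $j$ allows only finitely many $n$. □

We now prove the theorem. Put
$$Q=Q_{\alpha+1},\qquad A_n=A^n_{\alpha+1},\qquad Z_n=\{(s,h)\in A_n:s=1\}.$$
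By compactness and Lemma 5.2(i) and (ii),
$$\text{if }(p,q)\notin Q,\text{ then }\max_{(s,h)\in A_n}\big(ps-\langle q,h\rangle\big)\text{ is nonnegative and is attained in }Z_n. \tag{9}$$
In particular $Z_n\ne\emptyset$, since $(1,0)\notin Q$.

*Step 1. The feasible set.* Choose a normalized basic sequence $(e_j)_{j\ge0}$ in $X$. If $X$ is not reflexive, choose it so that
$$\inf_j\langle z^*,e_j\rangle>0\quad\text{for some }z^*\in X^*. \tag{10}$$
This is possible because a normalized sequence with no weakly convergent subsequence contains a basic sequence [1, Theorem 1.5.6]. That sequence is not weakly null, so a subsequence satisfies (10).

Define $U:\mathbb R\times\ell_1\to X$ by
$$U(s,h)=se_0+\frac\epsilon2\sum_{j\ge1}h_je_j.$$
Then
$$s/2\le\|U(s,h)\|\le2s\qquad\text{whenever }\|h\|_1\le s. \tag{11}$$
Let $\Omega$ consist of $0$ and all points
$$y=U\Big(2^{-m}w+\sum_{n>m}2^{-n}w_n\Big),\qquad m\ge1,\quad w\in A_m,\quad w_n\in Z_n. \tag{12}$$

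For fixed $m$, these points form a continuous image of the compact product $A_m\times\prod_{n>m}Z_n$. By (11), their norms lie between $2^{-m-1}$ and $2^{2-m}$. Hence $\Omega$ is compact.

If $w\in Z_m$ and $m\ge2$, the point (12) can be rewritten with $m-1$ in place of $m$ and with $w=(0,0)$. If $w\in Z_1$ and $m=1$, its norm is at least $1/2$. So every $y\in\Omega$ with $0<\|y\|<1/2$ has a representation (12) with $w\notin Z_m$.

*Step 2. The normals.* For $x^*\in X^*$, put $\Pi x^*=(p,q)$, where
$$p=\langle x^*,e_0\rangle,\qquad q_j=-\frac\epsilon2\langle x^*,e_j\rangle.$$
The map $\Pi$ is weak\* continuous, and $\langle x^*,U(s,h)\rangle=ps-\langle q,h\rangle$.

Let $\delta>0$, and let $x^*$ be a Fréchet $\delta$-normal at a point $y\in\Omega$ with $\|y\|<1/2$. We claim that
$$(p-3\delta,q)\in Q. \tag{13}$$
Suppose not. If $y\ne0$, apply Lemma 5.2(ii) to the point $w\notin Z_m$ in (12). It gives a vector $d=U(1,v)$ with $\|d\|\le2$ and $\langle x^*,d\rangle>3\delta$ such that $y+td\in\Omega$ for small $t>0$. This is impossible for a $\delta$-normal.

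If $y=0$, then (9) gives $w_n\in Z_n$ with $\langle x^*,Uw_n\rangle\ge3\delta$ for every $n$. The points $y_m=\sum_{n>m}2^{-n}Uw_n$ lie in $\Omega\setminus\{0\}$ and satisfy
$$\langle x^*,y_m\rangle\ge3\delta\,2^{-m},\qquad\|y_m\|\le2\cdot2^{-m}.$$
This is again impossible, and (13) is proved.

Taking limits in (13) gives $\Pi\hat N(0,\Omega)\subset Q^{(1)}$. Transfinite induction then gives $\Pi\big(\hat N(0,\Omega)^{(\beta)}\big)\subset Q^{(\beta+1)}$ for every $\beta$. By Lemma 5.1, applied with $\alpha+1$,
$$\langle x^*,e_0\rangle\le\frac\epsilon2\|x^*\|\qquad\forall x^*\in\hat N(0,\Omega)^{(\alpha)}. \tag{14}$$

*Step 3. There is no nonzero tangent vector.* Suppose that $y_k\in\Omega$, $t_k\downarrow0$ and $y_k/t_k\to v\ne0$. For large $k$, represent $y_k$ by (12) with $m=m_k$. Then $m_k\to\infty$, and the numbers $t_k2^{m_k}$ are bounded.

On the closed span of $(e_j)$, the coordinate functionals $e_j^*$ are uniformly bounded and tend to zero pointwise. They therefore tend to zero uniformly on the relatively compact set $\{y_k/t_k\}$. So there is a nonnegative $\nu\in c_0$ with $\langle e_j^*,y_k\rangle\le t_k\nu_j$ for all $j\ge1$ and all $k$.

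Let $(1,h^k)\in Z_{m_k+1}$ be the term $w_{m_k+1}$ in the representation of $y_k$. All terms of (12) have nonnegative coordinates, so
$$\frac\epsilon2\,2^{-m_k-1}h_j^k\le t_k\nu_j.$$
Thus all $h^k$ are dominated by one multiple of $\nu$. This contradicts Lemma 5.2(iii). Hence every convergent sequence $y_k/t_k$ tends to $0$, and every $a\in X^*$ is a Hadamard normal to $\Omega$.

Now assume (10), and let $y_k/t_k=\sum_jc_{kj}e_j$ converge weakly to $\sum_jc_je_j$. Then $0\le c_{kj}\to c_j$ for each $j$, and
$$\sum_jc_{kj}\langle z^*,e_j\rangle\to\sum_jc_j\langle z^*,e_j\rangle.$$
By Scheffé's lemma and (10), $\sum_j|c_{kj}-c_j|\to0$. So the convergence holds in norm and the limit is $0$. By the Eberlein-Šmulian theorem, every $a\in X^*$ is then a weak Hadamard normal.

*Step 4. The objective.* Choose $a\in X^*$ with $\|a\|=\langle a,e_0\rangle=1$, and take $f$ from Lemma 2.4. It has the required differentiability and continuity, $0$ minimizes it over $\Omega$, and $-\nabla f(0)=a$.

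Let $x^*\in\hat N(0,\Omega)^{(\alpha)}$. If $\|x^*\|\ge2$, then $\|a-x^*\|\ge1$. Otherwise (14) gives
$$\|a-x^*\|\ge\langle a-x^*,e_0\rangle\ge1-\epsilon.\qquad\square$$
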